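\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dm}{d}
\setlist[enumerate]{label=(\roman*)}

\title{Realising Projections onto Smooth Convex Constraints\\ by Firmly Nonexpansive Cutters: Theory and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
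We study projection methods for sets $\{f\le 0\}$, where $f$ is a convex function with Lipschitz gradient on a Hilbert space. Replacing the projections by cutters makes each step explicit. However, it can destroy firm nonexpansivity, and it can give wrong answers for the \emph{Douglas--Rachford method} and for inconsistent problems. We show how to avoid both losses. We construct a firmly nonexpansive operator that evaluates $f$ and $\nabla f$ at one point and keeps a memory of one vector and two scalars. When the memory is stationary it returns the \emph{exact} projection, provided the projection has a Lagrange multiplier within a bound chosen by the user. The operator can be substituted into any method built from projections and nonexpansive maps by composition, averaging and Cartesian products. If one fixed point of the original method has multipliers below the bound, then every fixed point of the new method is exact. For the Douglas--Rachford method on intersecting sets this condition is automatic. If, in addition, each constraint has a Slater point, the standard residual rates carry over. Finally, we prove that no rule with one evaluation achieves this for general nonsmooth constraints, and that the multiplier bound cannot be removed if the stationary memory is unique at infeasible points.
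\end{abstract}

\section{Introduction}

Many algorithms for feasibility and optimisation are built from projections onto closed convex sets. Alternating projections and the Douglas--Rachford method \cite{LM} are the best known. Much of their theory follows from the firm nonexpansivity of the projection. This property gives convergence whenever a fixed point exists, whether or not the sets intersect, and it allows projections to be combined with resolvents and gradient steps \cite{BC}.

Projections are seldom explicit: even for an ellipsoid one must solve a nonlinear equation. For a set $\{f\le0\}$ the classical substitute is the subgradient projector \cite{Polyak,CL}, which is an example of a \emph{cutter} \cite{Cegielski}. D\'iaz Mill\'an, Lindstrom and Roshchina \cite{DLR} compared the two settings for averaged compositions of two relaxed cutters. Under regularity assumptions on the cutters, they proved convergence for consistent problems when both relaxations stop short of reflection. They also showed what is lost. A cutter need not be nonexpansive, and the Douglas--Rachford operator may acquire fixed points whose shadows are infeasible. The range of relaxations has since been widened \cite{CRZ}, but a common point is still assumed and two full reflections are still excluded.

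Other remedies depend on the method. One may approximate each projection in an inner loop \cite{EB,DFU}, or let the step sizes vanish \cite{Fukushima}; for inconsistent problems see the survey \cite{CZ}. Single-loop methods with linearised constraints are known for best approximation \cite{Pang} and, with $O(1/n)$ rates, for convex programming \cite{Xu,HA}. Each needs its own convergence proof. We know of no earlier explicit substitute for the projection onto a general smooth constraint that is firmly nonexpansive and also exact at fixed points. With such a substitute, the existing theory applies as it stands.

We construct one for convex $f$ with Lipschitz gradient. There are three main results.
\begin{enumerate}[label=\arabic*.]
\item There is a firmly nonexpansive operator with memory that uses one evaluation of $(f,\nabla f)$. Its stationary output is the exact projection whenever the multiplier is at most a prescribed number $\beta$ (Theorem~\ref{thm:real}). It comes from writing the projection onto the epigraph of $f$ as a sum of two cutters, one of which does not depend on $f$.
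\item Substituting this operator into a projection method creates no false fixed points, provided one true fixed point has multipliers below $\beta$ (Theorem~\ref{thm:conv}). Weak convergence follows for averaged methods. With Slater points the residual rates are inherited. So is linear convergence, under bounded linear regularity and the multiplier bound at all fixed points.
\item No rule with one evaluation can do this for general nonsmooth $f$. Nor can $\beta$ be infinite, if the stationary memory is unique at infeasible points (Theorem~\ref{thm:limits}).
\end{enumerate}

Several ingredients are borrowed. Capping the subgradient step is familiar from stochastic optimisation \cite{AD,Loizou}. On the real line, firm nonexpansivity of subgradient projectors was characterised by Bauschke, Wang, Wang and Xu \cite{BWWX}. Splitting methods with extra variables are called liftings in \cite{Ryu}. Describing a map by the steady states of a dissipative system is standard in systems theory \cite{Willems,CS}. The number $\beta$ acts as an exact penalty parameter \cite{HM}.

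\subsubsection*{Outline}
Section~\ref{sec:prelims} collects the background. In Section~\ref{sec:real} we construct the operator and examine its hypotheses. Section~\ref{sec:conv} contains the convergence theorem. In Section~\ref{sec:imp} we apply it to the family studied in \cite{DLR}, to inconsistent problems, and to convex programming.

\section{Background and preliminaries}\label{sec:prelims}

All Hilbert spaces are real, and $t_+:=\max\{t,0\}$. A self-map $S$ of a Hilbert space is \emph{nonexpansive} if it is $1$-Lipschitz. It is \emph{averaged} if $S=\lambda S'+(1-\lambda)\Id$ with $S'$ nonexpansive and $\lambda\in(0,1)$. Compositions of averaged maps are averaged. The map $S$ is \emph{firmly nonexpansive} if $2S-\Id$ is nonexpansive or, equivalently, if
\[
\ip{Sx-Sy}{(x-Sx)-(y-Sy)}\ge0\qquad\forall x,y.
\]
It is a \emph{cutter} if $\Fix S\ne\emptyset$ and this inequality holds whenever $y\in\Fix S$. It is \emph{boundedly linearly regular} if on each bounded set $\dm(x,\Fix S)\le C\|x-Sx\|$ for some constant $C$.

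We use the following known results.

\begin{theorem}\label{thm:known}
Let $S$ be nonexpansive with $\Fix S\neq\emptyset$.
\begin{enumerate}
\item\label{k:km} If $S$ is averaged, then $z_n:=S^nz_0$ converges weakly to some $z^*\in\Fix S$. The residuals $\|z_n-Sz_n\|$ are nonincreasing and square summable, hence $O(n^{-1/2})$ \cite[Chapter 5]{BC}. If $S$ is also boundedly linearly regular, then $z_n\to z^*$ linearly \cite{BNP}.
\item\label{k:halpern} The Halpern sequence $z_{n+1}:=\frac1{n+2}z_0+\frac{n+1}{n+2}Sz_n$ converges strongly to a fixed point \cite{Wittmann}, and $\|z_n-Sz_n\|\le 2\dm(z_0,\Fix S)/(n+1)$ \cite{Lieder}.
\item\label{k:shadow} If $S=\frac12\big(\Id+(2J_2-\Id)(2J_1-\Id)\big)$ with $J_1,J_2$ firmly nonexpansive, then in \ref{k:km} the \emph{shadows} $J_1z_n$ converge weakly to $J_1z^*$; see \cite{Svaiter} and \cite[Theorem 26.11]{BC}.
\end{enumerate}
\end{theorem}

For a nonempty closed convex set $A$, we write $P_A$ for the projection and $R_A:=2P_A-\Id$ for the reflection. In the notation of \cite{DLR}, for $\gamma,\mu\in[0,2)$ and $\lambda\in(0,1]$,
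\begin{equation}\label{eq:family}
R_A^\gamma:=\big(1-\tfrac\gamma2\big)R_A+\tfrac\gamma2\Id,\qquad
T^\lambda_{A^\gamma,B^\mu}:=\lambda R_B^\mu R_A^\gamma+(1-\lambda)\Id .
\end{equation}
The Douglas--Rachford operator is the case $\gamma=\mu=0$, $\lambda=\frac12$.

\begin{definition}
A \emph{smooth constraint} is a differentiable convex function $f:\HH\to\RR$ whose gradient is $L$-Lipschitz for some $L>0$, and for which $A:=\lev_{\le0}f$ is nonempty. A \emph{Slater point} is a point $\hat x$ with $f(\hat x)<0$.
\end{definition}

A smooth constraint satisfies
\begin{equation}\label{eq:bregman}
D(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ \ge\ \frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 ;
\end{equation}
see \cite[Theorem 2.1.5]{Nesterov}, whose proof is valid in Hilbert space. Its \emph{subgradient projector} is given by $P_{\partial f}x:=x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ if $f(x)>0$, and $P_{\partial f}x:=x$ otherwise.

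Next we recall the optimality conditions for the projection. Let $I$ be $[0,\infty)$ or $[0,\beta]$ with $\beta>0$. Its normal cone $N_I$ is monotone, and equals $(-\infty,0]$ at $0$, $\{0\}$ in the interior, and $[0,\infty)$ at $\beta$. Given $x$, consider the system
\begin{equation}\label{eq:kkt}
x-w=\nu\nabla f(w),\qquad \nu\in I,\qquad f(w)\in N_I(\nu).
\end{equation}
For $I=[0,\infty)$, any solution has $w=P_Ax$, and we call $\nu$ a \emph{multiplier at $x$}. Points of $A$ have multiplier $0$. For $I=[0,\beta]$, the system says that $w$ minimises $\beta f_++\frac12\|\cdot-x\|^2$. It is therefore solvable, $w=:Qx$ is unique, and $Q$ is firmly nonexpansive. Comparing the two systems gives
\begin{equation}\label{eq:exact}
f(Qx)\le0\iff x\text{ has a multiplier }\nu\le\beta,\qquad\text{and then }Qx=P_Ax .
\end{equation}
If $\hat x$ is a Slater point, then every solution of \eqref{eq:kkt} satisfies
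\begin{equation}\label{eq:slater}
\nu|f(\hat x)|\le\nu\ip{\nabla f(w)}{w-\hat x}=\ip{x-w}{w-\hat x}\le\tfrac14\|x-\hat x\|^2,
\end{equation}
because $\nu>0$ forces $f(w)\ge0$. In this case every $x$ has a multiplier, and $Q=P_A$ on any given bounded set once $\beta$ is large enough.

The following stability estimate is of a classical kind \cite{Robinson}. We include its short proof.

\begin{lemma}\label{lem:stab}
Let $f$ be a smooth constraint with a Slater point $\hat x$. Let $(\bar w,\bar\nu)$ solve \eqref{eq:kkt}, and suppose that
\[
x-w=\nu\nabla f(w)+p,\qquad \nu\in I,\qquad f(w)+\eta\in N_I(\nu).
\]
Then $\|w-\bar w\|+|\nu-\bar\nu|\le C(\|p\|+|\eta|)$, where $C$ is uniform for $(x,w,\nu)$ in a bounded set.
\end{lemma}

\begin{proof}
The pair $(\bar w,\bar\nu)$ is bounded, by \eqref{eq:slater} and because $\|\bar w-\hat x\|\le\|x-\hat x\|$. So we may assume that $|\eta|\le|f(\hat x)|/2$. Put $s:=\nabla f(w)$, $\bar s:=\nabla f(\bar w)$ and $d:=\|w-\bar w\|$. Convexity of $f$ and monotonicity of $N_I$ give
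\[
\ip{\nu s-\bar\nu\bar s}{w-\bar w}\ge(\nu-\bar\nu)(f(w)-f(\bar w))\ge-|\eta|\,|\nu-\bar\nu| .
\]
Since $\nu s-\bar\nu\bar s=\bar w-w-p$, it follows that
\begin{equation}\label{eq:stab}
d^2\le\|p\|d+|\eta|\,|\nu-\bar\nu|.
\end{equation}
Suppose that $\nu>\bar\nu$. Then $f(w)\ge-|\eta|$, so $\|s\|\,\|w-\hat x\|\ge|f(\hat x)|/2$, and $\|s\|$ is bounded away from zero. Moreover,
\[
(\nu-\bar\nu)\|s\|\le\|\nu s-\bar\nu\bar s\|+\bar\nu\|s-\bar s\|\le(1+\bar\nu L)d+\|p\|.
\]
If $\bar\nu>\nu$, the same argument applies with $\bar s$ in place of $s$. Hence $|\nu-\bar\nu|\le C'(d+\|p\|)$. Substituting into \eqref{eq:stab} gives $d\le C''(\|p\|+|\eta|)$, and the result follows.
\end{proof}

\section{Realising the Projection}\label{sec:real}

We begin by showing that a cap on the step length restores firm nonexpansivity.

\begin{theorem}\label{thm:cap}
Let $f$ be a smooth constraint. Put $\alpha(x):=\min\{1/L,\ f(x)/\|\nabla f(x)\|^2\}$ if $f(x)>0$, and $\alpha(x):=0$ otherwise. Then $G_fx:=x-\alpha(x)\nabla f(x)$ is firmly nonexpansive.
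\end{theorem}

\begin{proof}
Write $s:=\nabla f(x)$, $\alpha:=\alpha(x)$ and $h:=f(x)-\alpha\|s\|^2$. Use primes for the same quantities at a second point $x'$. The definition of $\alpha$ gives $h\in N_{[0,1/L]}(\alpha)$, so $(\alpha-\alpha')(h-h')\ge0$. Direct expansion yields
\begin{align*}
\ip{\alpha s-\alpha's'}{x-x'}&=(\alpha-\alpha')(f(x)-f(x'))+\alpha D(x',x)+\alpha'D(x,x'),\\
\|\alpha s-\alpha's'\|^2&=(\alpha-\alpha')(\alpha\|s\|^2-\alpha'\|s'\|^2)+\alpha\alpha'\|s-s'\|^2 .
\end{align*}
Subtracting and using \eqref{eq:bregman}, we obtain
\[
\ip{G_fx-G_fx'}{\alpha s-\alpha's'}\ge(\alpha-\alpha')(h-h')+\Big(\frac{\alpha+\alpha'}{2L}-\alpha\alpha'\Big)\|s-s'\|^2 .
\]
The right side is nonnegative because $\alpha,\alpha'\in[0,1/L]$.
\end{proof}

\begin{example}[The cap cannot be raised]
Let $f(\xi,t):=\frac12(\xi^2+Lt^2-1)$ with $L>4$. At the points $(\xi,0)$ with $\xi>1$, the uncapped step $a=(\xi^2-1)/(2\xi^2)$ takes every value in $(0,\frac12)$. There the derivative of $P_{\partial f}$ in the direction $(0,1)$ is $(0,1-aL)$. So firm nonexpansivity fails once $a>1/L$, and nonexpansivity fails once $a>2/L$.
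\end{example}

Firm nonexpansivity gives convergence, but the limit may still be wrong.

\begin{example}[False fixed points remain]\label{eg:false}
Let $f(\xi,t):=t+\frac14(\xi-t)^2$ and $g(\xi,t):=-t+\frac14(\xi+t)^2$. Here $L=1$, and the two level sets meet only at the origin. For $0<a\le1$ we have $G_f(a,a)=(a,0)=G_g(a,-a)$. Thus $(a,a)$ is fixed by the Douglas--Rachford operator built from $G_f$ and $G_g$, while its shadow $(a,0)$ lies in neither set.

For an inconsistent problem, take $f(x):=\frac12(\|x\|^2-1)$ on $\RR^2$ and the half-plane $\xi\ge2$. Alternating $G_f$ with the projection onto the half-plane gives the cycle $(2,0)$, $(\frac54,0)$. The nearest pair is $(2,0)$, $(1,0)$.
\end{example}

To correct this error we pass to the epigraph. On $\HH\times\RR$, let
\[
F(w,t):=f(w)-t,\qquad e:=(0,1),\qquad \phi(z):=\|z\|-\ip ze .
\]
Then $F$ is a smooth constraint with the same constant $L$, and its level set is $\epi f$. The level set of $\phi$ is the ray through $e$, and its subgradient projector is $P_{\partial\phi}z=\frac12(z+\|z\|e)$. This cutter is firmly nonexpansive, since its reflection is $z\mapsto\|z\|e$. Although it does not depend on $f$, it supplies exactly the correction that $P_{\partial F}$ needs; see Figure~\ref{fig:two}.

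\begin{proposition}[Two cutters make a projection]\label{prop:two}
Let $f$ be a smooth constraint. If $y-P_{\partial F}y=z-P_{\partial\phi}z$, then
\[
P_{\epi f}(y+z)=P_{\partial F}y+P_{\partial\phi}z .
\]
Every point of $\HH\times\RR$ is the sum of such a pair $y,z$.
\end{proposition}

\begin{proof}
Let $y=(w,t)$ and $s:=\nabla f(w)$. The common displacement is $\alpha(s,-1)$, where $\alpha=(f(w)-t)_+/(1+\|s\|^2)$. If $\alpha=0$, then $y\in\epi f$ and $z$ lies on the ray, so $y+z\in\epi f$. If $\alpha>0$, the equation $z-\|z\|e=2\alpha(s,-1)$ has the unique solution $z=(2\alpha s,\alpha\|s\|^2-\alpha)$. Hence
\[
P_{\partial F}y+P_{\partial\phi}z=(w-\alpha s,\ t+\alpha)+(\alpha s,\ \alpha\|s\|^2)=(w,f(w)).
\]
Also $y+z=(w,f(w))+2\alpha(s,-1)$, and $(s,-1)$ is the outer normal to $\epi f$ at $(w,f(w))$. This proves the formula. Every point outside $\epi f$ has this form for some $w$ and $\alpha>0$. For points of $\epi f$, take $z=0$.
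\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.3]
\fill[cyan,fill opacity=0.25] plot[domain=-1:3,samples=40] (\x,{0.25*\x*\x}) -- (-1,2.25) -- cycle;
\draw plot[domain=-1:3,samples=40] (\x,{0.25*\x*\x});
\node at (0,1.6) {$\epi f$};
\draw[gray,dashed] (0.3,-0.7) -- (3.2,2.2);
\draw[dotted] (2,-0.5) -- (2,1);
\draw[->,thick] (2,-0.5) -- (1.29,0.21);
\draw[->,thick,red] (1.25,0.25) -- (1.96,0.96);
\draw[->,thick,blue] (3.5,-0.5) -- (2.04,0.96);
\fill (2,-0.5) circle (0.03) node[below] {$y$};
\fill (3.5,-0.5) circle (0.03) node[below] {$y+z$};
\fill (1.25,0.25) circle (0.03);
\fill (2,1) circle (0.03);
\node at (1.2,-0.2) {$P_{\partial F}y$};
\node[red] at (1.2,0.85) {$P_{\partial\phi}z$};
\node[right] at (2.15,1) {$(w,f(w))$};
\end{tikzpicture}
\caption{The first cutter reaches the tangent hyperplane. The second moves along it to the point of tangency.}\label{fig:two}
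\end{figure}

We do not solve for the pair $y,z$. Instead we keep a guess in memory and update it once per step. The next definition describes what this achieves.

\begin{definition}
Let $X$ and $\MM$ be Hilbert spaces, and let $S:(x,m)\mapsto(x^+,m^+)$ be a nonexpansive self-map of $X\times\MM$. A state $(x,m)$ is \emph{steady} if $m^+=m$, and $M(x)$ denotes the set of such $m$. We say that $S$ \emph{realises} $T:X\to X$ if, for every $x$, the set $M(x)$ is nonempty and $x^+=Tx$ for all $m\in M(x)$. The realisation is \emph{regular} if on each bounded set of states there is a constant $C$ with
\[
\dm(m,M(x))\le C\|m^+-m\| .
\]
\end{definition}

Comparing $(x,m)$ with the steady states over $x$ shows that every realisation satisfies
\begin{equation}\label{eq:track}
\|x^+-Tx\|\le\dm(m,M(x)).
\end{equation}

\begin{definition}\label{def:op}
Let $f$ be a smooth constraint, let $\theta\in(0,1)$, and put $\beta:=1/(\theta L)$. Give $\MM:=\HH\times\RR^2$ the norm
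\[
\|(u,r,c)\|^2:=\big((1-\theta)\|u\|^2+r^2+c^2\big)/\theta .
\]
For $(x,u,r,c)\in\HH\times\MM$, compute
\begin{gather*}
w:=\theta x+(1-\theta)u,\qquad v:=\theta(x-w),\qquad s:=\nabla f(w),\\
\alpha:=\min\Big\{\frac1L,\ \frac{(f(w)+r)_+}{1+\|s\|^2}\Big\},\qquad \delta:=v-\alpha s,
\end{gather*}
and set
\[
\widehat R_f(x,u,r,c):=\Big(2(w+\delta)-x,\ \ u+2\delta,\ \ \sqrt{c^2+4\|v\|^2},\ \ 2\alpha-r\Big),
\qquad \widehat P_f:=\tfrac12(\Id+\widehat R_f).
\]
\end{definition}

The points $(w,-r)$ and $(2v,-c)$ play the roles of $y$ and $z$ in Proposition~\ref{prop:two}.

\begin{theorem}\label{thm:real}
Let $f$ be a smooth constraint, $\theta\in(0,1)$ and $\beta=1/(\theta L)$. Then the following hold:
\begin{enumerate}
\item\label{r:ne} $\widehat R_f$ is nonexpansive, so $\widehat P_f$ is firmly nonexpansive;
\item\label{r:exact} $\widehat R_f$ realises $2Q-\Id$ and $\widehat P_f$ realises $Q$; in particular, their steady outputs are $R_Ax$ and $P_Ax$ whenever $x$ has a multiplier at most $\beta$;
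\item\label{r:reg} if $f$ has a Slater point, these realisations are regular.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{r:ne} The pair $(w,v)$ depends linearly on $(x,u)$, with $v=\theta(1-\theta)(x-u)$. In these coordinates,
\begin{equation}\label{eq:norm}
\theta\|(x,u,r,c)\|^2=\|w\|^2+r^2+c^2+\frac{\|v\|^2}{\theta(1-\theta)} .
\end{equation}
Substitution shows that the image under $\widehat R_f$ has coordinates $w^+=w-2\alpha s$ and $v^+=(2\theta-1)v$. Consequently
\[
(w^+,c^+)=(2G_F-\Id)(w,-r),\qquad r^+=\|(2v,-c)\| .
\]
Let $\Delta$ denote the difference between the values at two states. By Theorem~\ref{thm:cap} applied to $F$, the triangle inequality, and the identity $(2\theta-1)^2=1-4\theta(1-\theta)$, we have in turn
\begin{align*}
\|\Delta w^+\|^2+(\Delta c^+)^2&\le\|\Delta w\|^2+(\Delta r)^2,\\
(\Delta r^+)^2&\le4\|\Delta v\|^2+(\Delta c)^2,\\
\frac{\|\Delta v^+\|^2}{\theta(1-\theta)}&=\frac{\|\Delta v\|^2}{\theta(1-\theta)}-4\|\Delta v\|^2 .
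\end{align*}
Adding these and using \eqref{eq:norm} proves \ref{r:ne}.

\ref{r:exact} It suffices to treat $\widehat R_f$. Let $I:=[0,\beta]$. At an arbitrary state put $K:=1+\|s\|^2$ and $\sigma:=r-K\alpha$. The number $\alpha$ is the projection of $(f(w)+r)/K$ onto $[0,1/L]$, so it is characterised by
\begin{equation}\label{eq:alpha}
f(w)+\sigma\in N_I(\alpha/\theta).
\end{equation}
Define
\[
\psi:=r-\sqrt{(2\alpha-r)^2+4\alpha^2\|s\|^2}=r-\sqrt{r^2-4\alpha\sigma}.
\]
This is a complementarity function of the type studied in \cite{KK}. We claim that
\begin{equation}\label{eq:ncp}
|\min\{\alpha,\sigma\}|\le K|\psi| .
\end{equation}
Suppose first that $\sigma\le0$. Since $r=K\alpha+\sigma$ and $K\ge1$,
\[
(r-2\sigma/K)^2=r^2-4\alpha\sigma-4\sigma^2(K-1)/K^2\le r^2-4\alpha\sigma,
\]
so $\psi\le2\sigma/K$. If instead $\sigma>0$, then $0<r\le2K\max\{\alpha,\sigma\}$, and $\psi\ge2\alpha\sigma/r\ge\min\{\alpha,\sigma\}/K$. This proves \eqref{eq:ncp}.

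A state is steady if and only if $v=\alpha s$, $c=2\alpha-r$ and $\psi=0$. In that case put $\nu:=\alpha/\theta$, so that $x-w=\nu s$. By \eqref{eq:ncp}, either $\sigma=0$ or $\alpha=0<\sigma$. In both cases \eqref{eq:alpha} gives $f(w)\in N_I(\nu)$. Thus $w=Qx$ and $x^+=2Qx-x$.

Conversely, let $(w,\nu)$ solve \eqref{eq:kkt}, choose any $\sigma\in[0,(-f(w))_+]$, and set
\begin{equation}\label{eq:steady}
u:=\frac{w-\theta x}{1-\theta},\qquad r:=\theta\nu\big(1+\|\nabla f(w)\|^2\big)+\sigma,\qquad c:=2\theta\nu-r .
\end{equation}
If $\sigma>0$, then $f(w)<0$ and so $\nu=0$. Hence $\nu\sigma=0$ and $f(w)+\sigma\in N_I(\nu)$. By \eqref{eq:alpha}, the operator computes $\alpha=\theta\nu$ at this state. Then $v=\alpha s$ and $c=2\alpha-r$. Also $\psi=0$, because $r\ge0$ and $\alpha\sigma=0$. So the state is steady and $M(x)\neq\emptyset$. The last assertion of \ref{r:exact} follows from \eqref{eq:exact}.

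\ref{r:reg} Let the state range over a bounded set, and put $\varepsilon:=\|m^+-m\|$. All implied constants below are uniform on this set. The memories \eqref{eq:steady} are bounded, so we may assume that $\varepsilon$ is small. The three quantities
\[
v-\alpha s,\qquad c-(2\alpha-r),\qquad r-\sqrt{c^2+4\|v\|^2}
\]
are $O(\varepsilon)$. Therefore $\psi=O(\varepsilon)$, and $\min\{\alpha,\sigma\}=O(\varepsilon)$ by \eqref{eq:ncp}.

If $\sigma\le\alpha$, then $\sigma=O(\varepsilon)$, and we put $\nu:=\alpha/\theta$ and $\eta:=\sigma$. If $\sigma>\alpha$, then $\alpha=O(\varepsilon)$. In particular $\alpha<1/L$, so \eqref{eq:alpha} gives $0<\sigma\le-f(w)$, and we put $\nu:=\eta:=0$. In both cases
\[
\alpha-\theta\nu=O(\varepsilon),\qquad x-w=\nu s+O(\varepsilon),\qquad f(w)+\eta\in N_I(\nu),\qquad \eta=O(\varepsilon).
\]
By Lemma~\ref{lem:stab}, $(w,\nu)$ is within $O(\varepsilon)$ of a solution $(\bar w,\bar\nu)$ of \eqref{eq:kkt}. Since $f$ is Lipschitz on bounded sets, in both cases $\sigma$ is within $O(\varepsilon)$ of some $\bar\sigma\in[0,(-f(\bar w))_+]$. Finally,
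\[
u=\frac{w-\theta x}{1-\theta},\qquad r=K\alpha+\sigma,\qquad c=2\alpha-r+O(\varepsilon).
\]
So $m$ is within $O(\varepsilon)$ of the steady memory \eqref{eq:steady} built from $(\bar w,\bar\nu,\bar\sigma)$.
\end{proof}

The fixed points of $\widehat P_f$ are the steady states over $A$, so $\widehat P_f$ is itself a cutter on $\HH\times\MM$. For $x\notin A$ we have $Qx\ne x$. The proof then shows that $\nu$ is positive and unique and that $\sigma=0$, so $M(x)$ is a single point.

\begin{example}[Ellipsoids]
Let $f(x):=\frac12(\ip x{Ex}-1)$, where $E$ is a positive definite matrix, so that $L=\|E\|$. Apart from vector operations, one application of $\widehat P_f$ costs one multiplication by $E$ and one square root. By \eqref{eq:slater} with $\hat x=0$, its steady output is the exact projection onto the ellipsoid whenever $\|x\|^2\le2/(\theta\|E\|)$.
\end{example}

Theorem~\ref{thm:real} requires smoothness and a finite $\beta$. To see why, let $\HH=\RR^2$, and let $\mathcal F$ consist of the functions
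\[
f(\xi,t)=h(\xi)-t,\qquad h\text{ convex and $1$-Lipschitz},\quad |h(0)|\le1 .
\]
A \emph{one-call rule} consists of a Hilbert space $\MM$ and arbitrary maps $W$ and $\Phi$, all independent of $f$. It assigns to $f$ the self-map
\[
S_fz:=\Phi\big(z,f(Wz),s_f(Wz)\big)
\]
of $\HH\times\MM$, where $s_f$ is a selection of $\partial f$. The rule is \emph{exact on $U$ for $f$} if $S_f$ realises a map that agrees on $U$ with the reflection in $\lev_{\le0}f$. Since $f(0,2)\le-1$, Theorem~\ref{thm:real} and \eqref{eq:slater} give, for each bounded $U$, a rule that is exact on $U$ for all $f\in\mathcal F$ with $1$-Lipschitz gradient.

\begin{theorem}\label{thm:limits}
The following hold:
\begin{enumerate}
\item\label{l:ns} for any neighbourhood $U$ of the origin, no one-call rule is exact on $U$ for all $f\in\mathcal F$;
\item\label{l:cap} no one-call rule is exact on $U=\RR^2$, with a unique steady memory at each point of $\{f>0\}$, for all $f\in\mathcal F$ with $1$-Lipschitz gradient.
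\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a rule of either kind exists. Let $f_0(\xi,t):=-t$. Let $H(\xi)$ equal $0$ for $\xi\le0$, $\xi^2/2$ for $0\le\xi\le1$, and $\xi-\frac12$ for $\xi\ge1$. We make two observations.

First, let $f\in\mathcal F$ be affine. Then $S_f$ preserves the distance between any two steady states over $U\cap\{f>0\}$. Being nonexpansive, it is affine on the segment joining them. So this segment consists of steady states.

Second, let $z$ be a steady state of $S_{f_0}$ over $(\xi,-\nu)\in U$, where $|\xi|\le1$ and $\nu>0$. Then the first coordinate of $Wz$ is $\xi$. Otherwise, for a suitable sign and some $\xi_0$ close to $\xi$, the function $h:=H(\pm(\cdot-\xi_0))$ is positive at $\xi$ and vanishes near the first coordinate of $Wz$. The corresponding $f\in\mathcal F$ has $S_fz=S_{f_0}z$. So $z$ is steady for $S_f$, and exactness makes $(\xi,0)$ the projection of $(\xi,-\nu)$ onto $\lev_{\le0}f$. This is impossible because $f(\xi,0)>0$.

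\ref{l:ns} Choose $\nu\in(0,1)$ with $[-\nu,\nu]\times\{-\nu\}\subset U$. By the first observation, $S_{f_0}$ has a segment of steady states $z_\xi$ over $(\xi,-\nu)$, $|\xi|\le\nu$. Let $f_1(\xi,t):=\xi-t$ and $f:=\max\{f_0,f_1\}$. By the second observation, $S_fz_\xi$ equals $S_{f_0}z_\xi$ for $\xi<0$ and $S_{f_1}z_\xi$ for $\xi>0$. All three maps are continuous, so $S_{f_1}z_0=S_{f_0}z_0$. Thus $z_0$ is steady for $S_{f_1}$, with output $(0,\nu)$. But the reflection of $(0,-\nu)$ in $\{f_1\le0\}$ is $(-\nu,0)$, a contradiction.

\ref{l:cap} Let $f_1(\xi,t):=\xi-\frac12-t$ and $f(\xi,t):=H(\xi)-t$. By uniqueness and the first observation, the steady state of $S_{f_j}$ over $x\in\{f_j>0\}$ is an affine function of $x$, for $j=0,1$. Let $z'$ and $z$ be the steady states of $S_{f_0}$ over $(0,-\nu)$ and $(1,-\nu)$. Then $\zeta_0:=z-z'$ does not depend on $\nu>0$.

Likewise, $S_{f_1}$ has a whole line of steady states with a direction of the form $\zeta_1=((1,1),m_1)$. On this line $\Id-S_{f_1}$ is a constant vector orthogonal to $\zeta_1$. The map $\Id-S_{f_1}$ is monotone. Comparing $z$ with points far along the line in both directions therefore gives $\ip{z-S_{f_1}z}{\zeta_1}=0$.

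Now $S_{f_0}z-z=((0,2\nu),0)$. By the second observation, $S_fz'=S_{f_0}z'$ and $S_fz=S_{f_1}z$. Hence
\[
2\nu=\ip{S_{f_0}z-S_{f_1}z}{\zeta_1}\le\big(\|S_{f_0}z-S_{f_0}z'\|+\|S_fz'-S_fz\|\big)\|\zeta_1\|\le2\|\zeta_0\|\,\|\zeta_1\| .
\]
This fails for large $\nu$.
\end{proof}

\section{Convergence of Realised Methods}\label{sec:conv}

During an iteration the memory is generally not steady, so the outputs are not exact projections. We now show that the method converges to an exact solution nevertheless.

\begin{definition}
A \emph{projection scheme} is a finite formula for a self-map $T$ of a Hilbert space. Its ingredients are nonexpansive self-maps and reflections $R_A$ in level sets of smooth constraints. They are combined by composition, by convex combination with positive weights, and by Cartesian product.

Fix a parameter $\theta$, and hence $\beta$ and $Q$, for each occurrence of a reflection. Replacing every $R_A$ by $2Q-\Id$ defines a map $\widetilde T$. Replacing it by $\widehat R_f$ defines a map $\widehat T$, where each occurrence has its own memory and each ingredient leaves all other memories unchanged.

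A point $\bar x$ is \emph{admissible} if, in the evaluation of $T\bar x$, each reflection is applied at a point that has a multiplier strictly less than the corresponding $\beta$.
\end{definition}

The operators \eqref{eq:family} are projection schemes. A point of $A\cap B$ is admissible for them, whatever the parameters $\theta$. If every constraint of a scheme has a Slater point, then by \eqref{eq:slater} any given point is admissible for all sufficiently small $\theta$.

The map $\widehat T$ is averaged whenever the formula for $T$ is a composition of factors of the form $\lambda T'+(1-\lambda)\Id$, with $T'$ a scheme and $\lambda\in(0,1)$. Projections and the relaxations $R_A^\gamma$ with $\gamma>0$ have this form.

\begin{lemma}\label{lem:calc}
The map $\widehat T$ realises $\widetilde T$. The realisation is regular if every constraint has a Slater point.
\end{lemma}

\begin{proof}
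We use induction on the formula. A nonexpansive map realises itself with trivial memory, and reflections are covered by Theorem~\ref{thm:real}. All three operations preserve nonexpansivity.

For a product or a convex combination, each memory moves by a fixed positive multiple of its own increment. So the set of steady memories is the product of the two sets, and both claims follow.

For a composition $T_2T_1$ we have $M(x)=M_1(x)\times M_2(\widetilde T_1x)$, and the steady output is $\widetilde T_2\widetilde T_1x$. For regularity, let $y$ be the output of $\widehat T_1$ at $(x,m_1)$. By \eqref{eq:track}, $\|y-\widetilde T_1x\|\le C\|m_1^+-m_1\|$ on bounded sets. Since $\widehat T_2$ is nonexpansive, its memory increment at $(\widetilde T_1x,m_2)$ has norm at most $\|m_2^+-m_2\|+\|y-\widetilde T_1x\|$. Regularity of $\widehat T_2$ now gives the required bound on $\dm(m_2,M_2(\widetilde T_1x))$.
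\end{proof}

\begin{lemma}\label{lem:exact}
Let $\bar x$ be admissible, so that $\widetilde T\bar x=T\bar x$ by \eqref{eq:exact}. Put
\[
\Gamma_T(x):=\|x-\bar x\|^2-\|\widetilde Tx-\widetilde T\bar x\|^2\ge0 .
\]
If $\Gamma_T(x)=0$, then every value of $Q$ used in evaluating $\widetilde Tx$ is an exact projection, and $\widetilde Tx=Tx$. If every constraint has a Slater point, then on each bounded set $\|\widetilde Tx-Tx\|\le C\,\Gamma_T(x)$ for some $C$.
\end{lemma}

\begin{proof}
First let $T=R_A$. Let $(w,\nu)$ and $(\bar w,\bar\nu)$ solve \eqref{eq:kkt} with $I=[0,\beta]$ at $x$ and $\bar x$, where $\bar\nu<\beta$ and $f(\bar w)\le0$. If $f(w)\le0$, then $w=P_Ax$ and there is nothing to prove. Otherwise $\nu=\beta$, and convexity gives
\[
\Gamma_T(x)=4\ip{\nu\nabla f(w)-\bar\nu\nabla f(\bar w)}{w-\bar w}\ge4(\nu-\bar\nu)(f(w)-f(\bar w))\ge4(\beta-\bar\nu)f(w)>0 .
\]
This proves the first claim. For the second, apply Lemma~\ref{lem:stab} with $I=[0,\infty)$, $p=0$ and $\eta=-f(w)$. It gives $\|w-P_Ax\|\le Cf(w)$.

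We continue by induction. For a composition,
\[
\Gamma_{T_2T_1}(x)=\Gamma_{T_1}(x)+\Gamma_{T_2}(\widetilde T_1x),
\]
where $\Gamma_{T_2}$ refers to the admissible point $T_1\bar x$. Moreover,
\[
\|\widetilde T_2\widetilde T_1x-T_2T_1x\|\le\|\widetilde T_2\widetilde T_1x-T_2\widetilde T_1x\|+\|\widetilde T_1x-T_1x\| .
\]
For a product, $\Gamma$ is additive. For a convex combination, $\Gamma_{\tau T_1+(1-\tau)T_2}\ge\tau\Gamma_{T_1}+(1-\tau)\Gamma_{T_2}$ by convexity of the squared norm. In each case both claims pass from the parts to the whole.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $T$ be a projection scheme with an admissible fixed point. Write $z_n=(x_n,m_n)$, with $z_0$ arbitrary. Then the following hold:
\begin{enumerate}
\item\label{c:fix} $\widehat T$ is nonexpansive and has a fixed point; at every fixed point $(x,m)$, each $\widehat R_f$ returns the exact reflection, and $x\in\Fix T$;
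\item\label{c:km} if $\widehat T$ is averaged and $z_{n+1}:=\widehat Tz_n$, then $x_n$ converges weakly to a point of $\Fix T$;
\item\label{c:hal} if $z_{n+1}:=\frac1{n+2}z_0+\frac{n+1}{n+2}\widehat Tz_n$, then $x_n$ converges strongly to a point of $\Fix T$.
\end{enumerate}
Suppose in addition that every constraint has a Slater point. Then:
\begin{enumerate}[start=4]
\item\label{c:res} the residual $\|x_n-Tx_n\|$ of the exact method is $O(n^{-1/2})$ in \ref{c:km} and $O(1/n)$ in \ref{c:hal};
\item\label{c:lin} if $T$ is boundedly linearly regular and all its fixed points are admissible, then the convergence in \ref{c:km} is linear.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar x$ be an admissible fixed point. By Lemma~\ref{lem:calc}, $\widehat T$ is nonexpansive and
\begin{equation}\label{eq:fix}
\Fix\widehat T=\{(x,m):x\in\Fix\widetilde T,\ m\in M(x)\}.
\end{equation}
This set is nonempty because $\bar x\in\Fix\widetilde T$. Every $x\in\Fix\widetilde T$ has $\Gamma_T(x)=0$, so Lemma~\ref{lem:exact} gives \ref{c:fix}. Parts \ref{c:km} and \ref{c:hal} follow from Theorem~\ref{thm:known}.

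Now assume that there are Slater points. Let $z=(x,m)$ range over a bounded set, and put $\varepsilon:=\|z-\widehat Tz\|$. Regularity and \eqref{eq:track} give $\|x-\widetilde Tx\|=O(\varepsilon)$. Hence
\[
\Gamma_T(x)\le2\|x-\bar x\|\,\|x-\widetilde Tx\|=O(\varepsilon),
\]
and Lemma~\ref{lem:exact} gives $\|x-Tx\|=O(\varepsilon)$. The sequences in \ref{c:km} and \ref{c:hal} are bounded, so Theorem~\ref{thm:known} proves \ref{c:res}.

For \ref{c:lin}, let $x':=P_{\Fix T}x$. Bounded linear regularity gives $\|x-x'\|=O(\varepsilon)$, and admissibility gives $x'\in\Fix\widetilde T$. By nonexpansivity, the memory increment at $(x',m)$ has norm at most $\varepsilon+\|x-x'\|$. Hence $\dm(m,M(x'))=O(\varepsilon)$. By \eqref{eq:fix}, $\dm(z,\Fix\widehat T)=O(\varepsilon)$. Thus $\widehat T$ is boundedly linearly regular, and Theorem~\ref{thm:known}\ref{k:km} applies.
\end{proof}

\section{Implementations}\label{sec:imp}

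Each method in this section has constant parameters, has no inner loop, and evaluates each constraint and its gradient once per iteration. We start with the family \eqref{eq:family}. Full reflections are now allowed, and weak convergence needs no constraint qualification.

\begin{corollary}[Feasibility]\label{cor:dr}
Let $f$ and $g$ be smooth constraints whose level sets $A$ and $B$ intersect, with any parameters $\theta\in(0,1)$. Let $T=T^\lambda_{A^\gamma,B^\mu}$, where $\lambda<1$ or $\gamma,\mu>0$, and let $(x_n,m_n):=\widehat T^{\,n}z_0$. Then $x_n$ converges weakly to some $x^*\in\Fix T$.

In the Douglas--Rachford case, the outputs of $\widehat P_f$ converge weakly to $P_Ax^*\in A\cap B$. If moreover $\HH$ is finite dimensional and $f,g$ have a common Slater point, the convergence is linear.
\end{corollary}

\begin{proof}
Any point of $A\cap B$ is an admissible fixed point, and $\widehat T$ is averaged. So Theorem~\ref{thm:conv}\ref{c:km} applies.

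In the Douglas--Rachford case, apply Theorem~\ref{thm:known}\ref{k:shadow} with $J_1=\widehat P_f$ and $J_2=\widehat P_g$. By Theorem~\ref{thm:conv}\ref{c:fix}, the output at the limit is $P_Ax^*$. The equation $Tx^*=x^*$ says that $P_Ax^*=P_BR_Ax^*$, so this point lies in $A\cap B$.

Finally, suppose that $\HH$ is finite dimensional and there is a common Slater point. Then the interiors of $A$ and $B$ meet, so $T$ is boundedly linearly regular \cite{BNP}. For $x\in\Fix T$, a nonzero $x-P_Ax$ would be normal to a hyperplane separating $A$ and $B$. Hence $\Fix T=A\cap B$, and Theorem~\ref{thm:conv}\ref{c:lin} applies.
\end{proof}

The next result needs no common point. Together with Corollary~\ref{cor:dr}, it repairs both failures in Example~\ref{eg:false}.

\begin{corollary}[Inconsistent problems]
Let $f_1,\dots,f_k$ be smooth constraints, each with its own Slater point, and let $A_1,\dots,A_k$ be their level sets. Suppose that $T:=P_{A_k}\cdots P_{A_1}$ has a fixed point. If the parameters $\theta$ are small enough, then from every starting point the first components of the iterates of $\widehat P_{f_k}\cdots\widehat P_{f_1}$ converge weakly to a fixed point of $T$. For $k=2$, the limit is a point of $A_2$ nearest to $A_1$.
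\end{corollary}

\begin{proof}
By \eqref{eq:slater}, a given fixed point is admissible for small $\theta$. Apply Theorem~\ref{thm:conv}\ref{c:km}. The fixed points of $P_{A_2}P_{A_1}$ are the points of $A_2$ nearest to $A_1$ \cite{CG}.
\end{proof}

The required fixed point exists if one of the sets is bounded \cite{GPR}.

Our last application combines the constraints with a maximally monotone operator $\B$ on $\HH$. Call $a$ a \emph{Karush--Kuhn--Tucker point} if there are $\nu_i\ge0$ with
\begin{equation}\label{eq:nlp}
0\in\B a+\sum_{i=1}^k\nu_i\nabla f_i(a),\qquad f_i(a)\le0,\qquad \nu_if_i(a)=0\quad(i=1,\dots,k).
\end{equation}
This covers convex programming, where $\B$ is the subdifferential of the objective, as well as monotone variational inequalities. We work in the product space $\HH^k$, following \cite{Pierra}, and define
\begin{gather*}
J(x_1,\dots,x_k):=(y,\dots,y),\qquad y:=\big(\Id+\tfrac1k\B\big)^{-1}\Big(\frac1k\sum_{i=1}^kx_i\Big),\\
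T:=\tfrac12\Id+\tfrac12(2J-\Id)(R_{A_1}\times\dots\times R_{A_k}).
\end{gather*}

\begin{corollary}[Convex programming and variational inequalities]
Let $f_1,\dots,f_k$ be smooth constraints with constants $L_i$ and parameters $\theta_i$. Suppose that \eqref{eq:nlp} has a solution with $\theta_iL_i\nu_i<1$ for all $i$. Then, along the iterates of $\widehat T$, the outputs of $\widehat P_{f_1},\dots,\widehat P_{f_k}$ converge weakly to one and the same Karush--Kuhn--Tucker point.
\end{corollary}

\begin{proof}
The map $J$ is firmly nonexpansive because the resolvent is. So $T$ is a projection scheme. A point $x$ is fixed by $T$ if and only if all the $P_{A_i}x_i$ equal one point $a$ and $\sum_i(a-x_i)\in\B a$. Hence the given solution of \eqref{eq:nlp} yields the admissible fixed point with components $a+\nu_i\nabla f_i(a)$.

By Theorem~\ref{thm:known}\ref{k:shadow} and Theorem~\ref{thm:conv}\ref{c:fix}, the outputs converge weakly to the points $Q_ix_i^*=P_{A_i}x_i^*=a^*$, for some $x^*\in\Fix T$. By \eqref{eq:exact}, each $x_i^*$ has a multiplier. With these multipliers, $a^*$ satisfies \eqref{eq:nlp}.
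\end{proof}

\section{Discussion}

For smooth constraints, the two losses described in \cite{DLR} have separate causes. Firm nonexpansivity is lost because the subgradient step can be too long, and a cap corrects this. Exactness is lost because the constraint is linearised away from the projection, and the second cutter in Proposition~\ref{prop:two} corrects this. The cost is one vector and two scalars per projection, together with a bound on the multipliers when these are nonzero.

\subsection{Further Investigation}

The memory has weight $1/\theta$ in the norm, so the constants in Theorem~\ref{thm:conv} may grow as $\theta$ decreases. A rule for adjusting $\theta$ during the iteration would be useful, as would a numerical comparison with inner-loop methods. We have made no such comparison.

Two structural questions remain. For $k$ constraints we store a number of vectors proportional to $k$, and it is natural to ask whether a fixed number of vectors and $O(k)$ scalars would suffice. Also, Theorem~\ref{thm:limits} concerns one evaluation per step. We do not know whether some larger fixed number of evaluations can realise the projection for nonsmooth constraints.

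\subsection{Conclusion}

For a convex constraint with Lipschitz gradient, a step can be explicit, firmly nonexpansive, and exact at fixed points, subject to a bound on the multipliers. The classical convergence theory of projection methods then applies with one gradient evaluation in place of each projection.

\end{document}
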